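\documentclass{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}_{\le r}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Err}{\mathcal{E}}

\begin{document}

\title{Tight Convergence Analysis of Truncated-SVD Steps\\ in Rank-Constrained Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projected and Riemannian stochastic gradient descent (SGD) keep a matrix at rank $r$ by applying a truncated SVD after each step. The curvature of the feasible set is unbounded near matrices of lower rank, so existing rates for general smooth losses require large batches or a lower bound on the $r$-th singular value of the iterates. In this paper, we determine the worst-case rate of both methods with one sample per step and no such lower bound. The Riemannian gradient at the iterates need not become small. It does become small once negligible singular values are discarded, and with a constant step size this takes $\Theta(\sqrt r\,LG\sigma^2\Delta\,\varepsilon^{-5})$ steps for accuracy $\varepsilon$. Here $L$ is the smoothness constant, $G$ bounds the spectral norm of the gradient, $\sigma^2$ is the noise variance and $\Delta$ is the initial gap. For projected SGD, our upper and lower bounds match up to absolute constants at every step size up to $1/(2L)$. The analysis uses a variance condition resembling the weak convergence condition that Chen et al.\ introduced for federated LoRA. We show that under our condition a spectral filter removes the truncation error to first order.
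\end{abstract}

\section{Introduction}
Matrix recovery, metric learning and low-rank training of neural networks all lead to the problem
\begin{equation}
\min_{X\in\M} f(X),\qquad \M=\{X\in\R^{d\times n}:\operatorname{rank}X\le r\},
\end{equation}
where $f$ is smooth, possibly nonconvex, and accessed through stochastic gradients $g_t$. Write $[Y]_r$ for a rank-$r$ truncated SVD of $Y$. Two basic methods work directly on $\M$.

\paragraph{Projected SGD (PSGD).} This is the stochastic form of singular value projection, or iterative hard thresholding \cite{jain,nguyen}:
\begin{equation}
X_{t+1}=[X_t-\eta g_t]_r .
\end{equation}

\paragraph{Riemannian SGD (RSGD).} Here the gradient is first mapped to the tangent space at $X_t$ by the orthogonal projection $P_{X_t}$, and the truncated SVD serves as a retraction \cite{bonnabel,vandereycken}:
\begin{equation}
X_{t+1}=[X_t-\eta P_{X_t}g_t]_r .
\end{equation}

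\paragraph{Motivation}
The curvature of the rank-$r$ manifold is the reciprocal of the $r$-th singular value \cite{feppon}, and neither method keeps that value away from zero. Curvature and singular points are a recognized gap in the convergence theory of low-rank Riemannian optimization \cite[Section~3.10.6]{cichocki}. Near a singular point the discarded part of the SVD is as large as the step itself, and it is biased. This leaves three questions:
\begin{itemize}
\item Do PSGD and RSGD approach stationarity with one sample per step, and in what sense?
\item Is there a rate that is independent of the singular values of the iterates and of the dimensions?
\item Is it the $\varepsilon^{-4}$ rate of unconstrained SGD \cite{ghadimi}?
\end{itemize}

These questions are motivated in part by the study of federated LoRA by Chen et al.\ \cite{chen}. Their Sum-Product operator averages the clients' matrices and broadcasts a truncated SVD of the average. They control such operators through a \emph{weak convergence condition}, which bounds the mean squared distance between the output and the inputs by $R^2\eta^2$. The condition does not mention singular values. Their descent argument, however, charges the displacement of the operator to the loss at first order, which leaves a term that does not vanish with $\eta$. We use a bound of similar form on the variance of each step. It confines the truncation error to singular values of order $\eta$, apart from rare events. A filter that deletes all singular values below a level $\tau\gg\eta$ therefore hardly sees this error. The filter appears only in the proofs.

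\paragraph{Contribution}
We answer the three questions for constant step sizes.
\begin{itemize}
\item The Riemannian gradient at the iterates can stay bounded away from zero however small the step size is (Theorem~\ref{thm:trap}). We therefore measure it at a nearby SVD truncation of the iterate.
\item Every method that satisfies our centered weak convergence condition drives the square of this measure to zero at the rate $O(T^{-2/5})$, with constants independent of the dimensions and of the singular values (Theorem~\ref{thm:weak}). This covers PSGD, RSGD and rank-adaptive variants (Theorem~\ref{thm:suff}).
\item This rate is exact. For small $\eta$ the noise floor of both methods is of order $(\sqrt r LG\sigma^2\eta)^{2/3}$, whereas that of unconstrained SGD is $L\sigma^2\eta$. The complexity exceeds the unconstrained one by a factor of order $\sqrt r\,G/\varepsilon$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}, Corollary~\ref{cor:complexity}).
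\end{itemize}

\paragraph{Paper organization}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:operator} defines the operator and the stationarity measure. Section~\ref{sec:analysis} gives the upper bounds and Section~\ref{sec:hard} the lower bounds. The longer proofs are in the appendix.

\section{Related Work}\label{sec:related}
\paragraph{Stochastic optimization over nonconvex sets}
The closest result is due to Xu, Jin and Yang \cite{xu}. It applies to PSGD on any closed set and bounds the squared stationarity error by $O(\Delta/(\eta T)+\sigma^2/b)$ for batch size $b$ and $\eta\asymp1/L$. This gives $O(\varepsilon^{-4})$ samples when $b\asymp\varepsilon^{-2}$, but no convergence for fixed $b$. Davis, Drusvyatskiy and Shi \cite{dds} obtain $O(\varepsilon^{-4})$ with single samples on proximally smooth sets, a class that excludes $\M$. The analysis of tame problems in \cite{ddkl} is asymptotic, and that of stochastic hard thresholding in \cite{nguyen} assumes restricted strong convexity. With exact gradients, projected gradient descent accumulates at Bouligand stationary points \cite{olikier}.

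\paragraph{Low-rank training}
The general theory of RSGD \cite{bonnabel} assumes that the iterates stay in a compact part of the manifold. Here that amounts to a lower bound on the $r$-th singular value. Dynamical low-rank training avoids the curvature by enlarging the bases and then truncating \cite{dlrt,geolora,kusch}. Its descent estimates charge each truncation to the loss at first order, so the truncation errors must be small compared with the step size. Methods that update the two LoRA factors \cite{wang} involve no truncation and are different algorithms from those studied here.

\paragraph{Rates on stratified sets}
Chzhen and Schechtman \cite{chzhen} analyze deterministic subgradient descent on Lipschitz semialgebraic functions. They measure stationarity by the Riemannian gradient on a nearby stratum, and we adopt this type of measure. They obtain the rate $T^{-2/(3k+8)}$ when the strata have $k+1$ different dimensions, by tracking switches between strata. Their theorem does not cover constraints or noise. Our filter treats all $r+1$ rank strata with one potential, so our exponent does not depend on $r$.

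\section{Truncation Operator}\label{sec:operator}
\paragraph{Notation}
The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. The singular values of $Y$ are $s_1(Y)\ge s_2(Y)\ge\cdots$. We write $[Y]_\ell$ for the sum of the first $\ell$ terms of an SVD of $Y$; the algorithms may break ties by any measurable rule. If $\Pi_U$ and $\Pi_V$ project onto the column and row spaces of $X$, then
\[
P_XA=A-(I-\Pi_U)A(I-\Pi_V),\qquad \|P_XA\|^2\le\|\Pi_UA\|^2+\|A\Pi_V\|^2 .
\]
Thus $P_X\nabla f(X)$ is the Riemannian gradient on the manifold of matrices with the same rank as $X$. We call $N$ \emph{normal} at $X$ if $P_XN=0$, that is, if $X^\top N=0$ and $NX^\top=0$. Expectation given the history up to $X_t$ is denoted by $\E_t$.

\begin{definition}[\textbf{Truncation Operator}]\label{def:op}
A truncation operator with tolerance $\vartheta\ge0$ maps a proposal $Y_t$ to $X_{t+1}=[Y_t]_\ell$, where either $\ell=r$, or $\ell<r$ and $s_{\ell+1}(Y_t)\le\vartheta$.
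\end{definition}

PSGD and RSGD use $\vartheta=0$, as does the Sum-Product broadcast of \cite{chen}. A positive tolerance allows the rank to adapt.

\begin{definition}[\textbf{Stationarity Measure}]\label{def:S}
For $X\in\M$, let
\begin{equation}
\St(X)=\min_Z\big\{\|P_Z\nabla f(Z)\|^2+L^2\|X-Z\|^2\big\},
\end{equation}
where $Z$ ranges over all truncated SVDs $[X]_\ell$ with $0\le\ell\le r$, and $L$ is the smoothness constant of $f$. For a run of an algorithm, let $\overline\St_T=\frac1T\sum_{t=0}^{T-1}\E\,\St(X_t)$.
\end{definition}

If $\St(X)\le\varepsilon^2$, then dropping a tail of norm at most $\varepsilon/L$ leaves a matrix whose Riemannian gradient has norm at most $\varepsilon$. If also $s_r(X)>\varepsilon/L$, nothing can be dropped, and $\|P_X\nabla f(X)\|\le\varepsilon$. This is the usual notion of an $\varepsilon$-stationary point. At matrices of lower rank, $\St$ does not test directions that raise the rank; in particular $\St(0)=0$. Theorem~\ref{thm:trap} shows that some relaxation of the usual notion is unavoidable.

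\section{Analysis}\label{sec:analysis}
\subsection{Assumptions}
Let $L,G,\Delta>0$ and $\sigma\ge0$.
\begin{assumption}\label{as:smooth}
$\nabla f$ is $L$-Lipschitz on $\R^{d\times n}$ in the Frobenius norm, $X_0\in\M$, and $f(X_0)-f_*\le\Delta$, where $f_*=\inf_{\M}f$.
\end{assumption}
\begin{assumption}\label{as:grad}
$\|\nabla f(X)\|_2\le G$ for all $X\in\M$.
\end{assumption}
\begin{assumption}\label{as:noise}
$\E_tg_t=\nabla f(X_t)$ and $\E_t\|g_t-\nabla f(X_t)\|^2\le\sigma^2$.
\end{assumption}
The iterates and the noise may be unbounded, and the normal part of the gradient need not be small.

\subsection{Convergence Results}
\subsubsection{Weak Convergence Condition}
Chen et al.\ observe that their mean squared distance is smallest when it is taken from the average of the inputs \cite[Corollary~1]{chen}. We impose a variance bound, which has a similar centered form, and we also specify where the center lies.

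\begin{definition}[\textbf{Centered Weak Convergence Condition}]\label{def:weak}
The proposals $Y_t$ satisfy the condition with constants $R,H\ge0$ if, for every $t$,
\begin{equation}
\E_t\|Y_t-\E_tY_t\|^2\le R^2\eta^2,\qquad \E_tY_t=X_t-\eta\big(\nabla f(X_t)-N_t\big),
\end{equation}
where $N_t$ is normal at $X_t$ and $\|N_t\|_2\le H$.
\end{definition}

\begin{theorem}[\textbf{Convergence Theorem}]\label{thm:weak}
Let Assumptions~\ref{as:smooth} and~\ref{as:grad} hold, and let the iterates satisfy Definitions~\ref{def:op} and~\ref{def:weak}. For every $T\ge1/(L\eta)$ and every $\tau\ge\max\{2\eta(G+H),\vartheta\}$,
\begin{equation}\label{eq:weak}
\overline\St_T\le192\left[\frac{2\Delta}{\eta T}+17rL^2\tau^2+2\eta R^2\Big(L+\frac G\tau\Big)+\frac{2r\eta^2H^2(G+H)^2}{\tau^2}\right].
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:weak}. For small $\eta$, the choice $\tau=\eta^{1/3}+\vartheta$ gives
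\[
\overline\St_T=O\big(1/(\eta T)+\eta^{2/3}+\vartheta^2\big).
\]
With $\eta=T^{-3/5}$ and $\vartheta=O(\eta^{1/3})$ this is $O(T^{-2/5})$. The tolerance may therefore be much larger than the step size.

\subsubsection{Sufficient Condition}
\begin{theorem}[\textbf{Sufficient Condition}]\label{thm:suff}
Let Assumptions~\ref{as:grad} and~\ref{as:noise} hold, and let $Y_t=X_t-\eta\tilde g_t$ with $P_{X_t}\tilde g_t=P_{X_t}g_t$. Then Definition~\ref{def:weak} holds with $(R,H)=(\sigma,0)$ for PSGD, with $(R,H)=(\sigma,G)$ for RSGD, and with $(R,H)=(M,G+M)$ whenever $\E_t\|\tilde g_t\|^2\le M^2$.
\end{theorem}
\begin{proof}
The matrix $N_t=\nabla f(X_t)-\E_t\tilde g_t$ satisfies $P_{X_t}N_t=0$. It is zero for PSGD and equals $(I-\Pi_U)\nabla f(X_t)(I-\Pi_V)$ for RSGD. An orthogonal projection does not increase variance. In the last case $\|\E_t\tilde g_t\|_2\le M$, and the variance is at most $M^2$.
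\end{proof}

The last case includes basis augmentation as in \cite{dlrt}, when it is carried out with a single gradient $g_t$ of bounded second moment. If $U$ and $V$ are the singular bases of $X_t$, then $\tilde g_t$ is $g_t$ projected on the left onto the span of $[U,g_tV]$ and on the right onto the span of $[V,g_t^\top U]$.

\subsubsection{Rates of PSGD and RSGD}
Define
\begin{equation}
F=\big(\sqrt r\,LG\sigma^2\eta\big)^{2/3},\qquad
\Err=\min\Big\{rG^2,\ \frac{\Delta}{\eta T}+\min\{\sigma^2,F\}\Big\}.
\end{equation}

\begin{theorem}[\textbf{Upper Bounds}]\label{thm:upper}
Let Assumptions~\ref{as:smooth}--\ref{as:noise} hold, $\eta\le1/(2L)$ and $T\ge1/(L\eta)$. With an absolute constant $C$,
\[
\text{PSGD:}\quad\overline\St_T\le C\,\Err,\qquad\qquad
\text{RSGD:}\quad\overline\St_T\le C\Big(\frac{\Delta}{\eta T}+F+rLG^2\eta\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The branch $\sigma^2$ of $\Err$ is essentially the bound of \cite{xu}. The branch $F$ is new, and it is the one that vanishes with $\eta$.

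\section{Hard Instances and Tightness}\label{sec:hard}
\subsection{Tightness of the Rate}
\begin{theorem}[\textbf{Lower Bound}]\label{thm:lower}
Let $\min\{d,n\}\ge2r$, $L\Delta\ge rG^2$, $\eta\le1/(2L)$ and $T\ge1/(L\eta)$. For each of PSGD and RSGD there is an instance satisfying Assumptions~\ref{as:smooth}--\ref{as:noise} on which, with probability one,
\[
\St(X_t)\ge\Err/128\qquad\text{for all }0\le t\le T .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The bound holds at every iterate, so selecting the best iterate does not help. The exponent $2/3$ arises as follows when $r=1$. Noise can hold a component with singular value $\lambda$ at a tilt where the squared Riemannian gradient is of order $\eta\sigma^2G/\lambda$. Dropping the component costs $L^2\lambda^2$. The two quantities agree when both are of order $F$.

\begin{corollary}[\textbf{Exact Complexity}]\label{cor:complexity}
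Let $\min\{d,n\}\ge2r$, $L\Delta\ge rG^2$ and $0<\varepsilon\le\frac1{20}\min\{\sqrt r\,G,\ \sigma^2/(\sqrt r\,G)\}$. For either method, let $T_\varepsilon$ be the least $T$ for which some constant step size $\eta\le1/(2L)$ guarantees $\overline\St_T\le\varepsilon^2$ on all instances satisfying Assumptions~\ref{as:smooth}--\ref{as:noise}. Then, with absolute constants,
\[
T_\varepsilon=\Theta\Big(\frac{\sqrt r\,LG\sigma^2\Delta}{\varepsilon^5}\Big).
\]
\end{corollary}

The proof is in Appendix~\ref{app:cor}. A batch of size $b$ replaces $\sigma^2$ by $\sigma^2/b$ in $\Err$. The number of samples needed for $\Err\le\varepsilon^2$ then remains of order $\varepsilon^{-5}$ while $b\ll\sigma^2/\varepsilon^2$, and drops to order $\varepsilon^{-4}$ at $b\asymp\sigma^2/\varepsilon^2$. Hence no analysis of constant-step PSGD that uses only the mean and variance of the batch can reach $\varepsilon^{-4}$ with batches of smaller order than those of \cite{xu}.

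\subsection{Necessity of Discarding Small Singular Values}
\begin{theorem}\label{thm:trap}
(a) For every batch size $b$ there is a smooth convex finite-sum instance with $r=1$, satisfying Assumptions~\ref{as:smooth}--\ref{as:noise} with $L=1$, on which PSGD has $\|P_{X_t}\nabla f(X_t)\|\ge1/2$ for all $t\ge1$ and all choices of step sizes $\eta_t\in(0,1]$.

(b) Under the hypotheses of Theorem~\ref{thm:lower}, each of PSGD and RSGD has an instance on which $\|P_{X_t}\nabla f(X_t)\|^2\ge\min\{rG^2,\sigma^2\}/64$ for all $t$.
\end{theorem}

The proof is in Appendix~\ref{app:trap}. Part (a) adapts the counterexample for Top-1 gradient compression of Beznosikov et al.\ \cite{beznosikov}.

\section{Conclusion}
Projected and Riemannian SGD on matrices of bounded rank need neither large batches nor well-conditioned iterates to approach stationarity, provided negligible singular values are discarded when stationarity is measured. Their worst-case complexity is then of order $\varepsilon^{-5}$. The lower bound concerns constant step sizes, the measure $\St$, and the standard class of unbiased oracles of bounded variance, whose noise may depend on the point. We do not know whether the iterates come within distance $\varepsilon$ of some $\varepsilon$-stationary point, not necessarily one of their own truncations, after only $O(\varepsilon^{-4})$ steps.

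\appendix
\section{Appendix}
\subsection{Additional Notation}
Fix $\tau>0$. Let $\psi$ be the odd $C^2$ function with $\psi(0)=\psi'(0)=0$ and
\[
\psi''(x)=\frac1\tau\Big(1-\frac{|x-2\tau|}{\tau}\Big)_+\qquad(x\ge0).
\]
On $[0,\infty)$, $\psi''$ is a probability density supported on $[\tau,3\tau]$ with mean $2\tau$, and $\psi(x)=\int_0^\infty(x-y)_+\psi''(y)\,dy$. Hence $\psi$ is convex there, $0\le\psi'\le1$, and
\begin{equation}\label{eq:psi}
(x-2\tau)_+\le\psi(x)\le(x-\tau)_+\qquad(x\ge0).
\end{equation}
For an SVD $Y=\sum_js_ju_jv_j^\top$, define the \emph{filter} $\Psi(Y)=\sum_j\psi(s_j)u_jv_j^\top$. It is a smoothed form of singular value soft thresholding \cite{cai}. Our potential is $f(\Psi(X_t))$.

Let $\widehat A=\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$. Then $\|\widehat A\|^2=2\|A\|^2$, $\|\widehat A\|_*=2\|A\|_*$ and $\|\widehat A\|_2=\|A\|_2$. Since $\psi$ is odd, $\widehat{\Psi(Y)}=\psi(\widehat Y)$. Let $Q_v(Y)$ be the spectral projector of $\widehat Y$ for the eigenvalues of modulus greater than $v$. It is block diagonal, and its two blocks project onto the left and right singular vectors of $Y$ with singular value greater than $v$.

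\subsection{Key lemmas}
The three lemmas below are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:filter}
For all matrices $Y,A,K$:
\begin{enumerate}
\item[(a)] $\|\Psi(Y)-Y\|_2\le2\tau$, and $\Psi(Y)\in\M$ if $s_{r+1}(Y)\le\tau$.
\item[(b)] $\Psi$ is $C^1$. Its derivative $\D_Y$ is self-adjoint with $0\preceq\D_Y\preceq I$, and $q_Y(A)=\langle A,\D_YA\rangle$ satisfies
\[
\tfrac1{12}\|Q_{3\tau}(Y)\widehat A\|^2\le q_Y(A)\le\|Q_\tau(Y)\widehat A\|^2 .
\]
\item[(c)] $\|\Psi(Y+K)-\Psi(Y)-\D_YK\|_*\le\|K\|^2/\tau$.
\end{enumerate}
\end{lemma}

The next two lemmas assume the hypotheses of Theorem~\ref{thm:weak}. Write $\bar Y_t=\E_tY_t$.

\begin{lemma}\label{lem:drift}
\[
f(\Psi(\bar Y_t))\le f(\Psi(X_t))-\frac{\eta}{192}\St(X_t)+\eta\Big(13rL^2\tau^2+\frac{2r\eta^2H^2(G+H)^2}{\tau^2}\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:noise}
$\E_tf(\Psi(X_{t+1}))\le f(\Psi(\bar Y_t))+2\eta^2R^2(L+G/\tau)$.
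\end{lemma}

\subsection{Proof of Theorem~\ref{thm:weak}}\label{app:weak}
\begin{proof}
Let $A=\Psi(X_0)-X_0$, so that $\|A\|^2\le4r\tau^2$. The columns of $A$ lie in the column space of $X_0$, so $X_0-A\in\M$. Smoothness gives $f(X_0+A)+f(X_0-A)\le2f(X_0)+L\|A\|^2$. Therefore
\[
f(\Psi(X_0))-f_*\le2\Delta+4rL\tau^2 .
\]
Add Lemmas~\ref{lem:drift} and~\ref{lem:noise}, take expectations and sum over $t<T$. Use $f(\Psi(X_T))\ge f_*$ and divide by $\eta T/192$. Since $4rL\tau^2/(\eta T)\le4rL^2\tau^2$, we obtain Eq.~\eqref{eq:weak}.
\end{proof}

\subsection{Proof of lemmas}\label{app:lemmas}
\subsubsection{Proof of Lemma~\ref{lem:filter}}
\begin{proof}
Part (a) follows from Eq.~\eqref{eq:psi}.

For (b), let $(x_a,e_a)$ be an orthonormal eigensystem of $\widehat Y$. Put $\psi^{[1]}(x,y)=(\psi(x)-\psi(y))/(x-y)$, with $\psi^{[1]}(x,x)=\psi'(x)$. The Daleckii--Krein formula \cite[Theorem~V.3.3]{bhatia} states that a $C^1$ function $\psi$ is $C^1$ on symmetric matrices, and that its derivative multiplies the $(a,b)$ entry in this basis by $\psi^{[1]}(x_a,x_b)$. Thus $\D_Y$ is self-adjoint and
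\[
q_Y(A)=\frac12\sum_{a,b}\psi^{[1]}(x_a,x_b)\,\langle e_a,\widehat Ae_b\rangle^2 .
\]
The weights lie in $[0,1]$ and vanish when $|x_a|,|x_b|\le\tau$. This proves $0\preceq\D_Y\preceq I$ and the upper bound. For the lower bound it suffices to show $\psi^{[1]}(x,y)\ge1/6$ when $\max\{|x|,|y|\}\ge3\tau$. By symmetry and oddness, assume $x\ge|y|$. Then $\psi(x)\ge x/3$. If $y\ge0$, convexity gives $\psi^{[1]}(x,y)\ge\psi(x)/x$. If $y<0$, then $\psi^{[1]}(x,y)\ge\psi(x)/(2x)$.

For (c), we use the standard Fourier method for operator functions (see \cite{ap}). The function $(1-|x|)_+$ is the Fourier transform of a probability density, the Fej\'er kernel. So $\psi''(x)=\int e^{i\omega x}\nu(\omega)\,d\omega$ with $\int|\nu|\le2/\tau$. Integrating twice,
\[
\psi(x)=\int h_\omega(x)\nu(\omega)\,d\omega,\qquad h_\omega(x)=\frac{1+i\omega x-e^{i\omega x}}{\omega^2},\qquad |h_\omega(x)|\le\frac{x^2}2 .
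\]
Let $S_u=\widehat Y+u\widehat K$. Duhamel's formula gives
\[
\frac{d^2}{du^2}h_\omega(S_u)=2\iint_{a,b\ge0,\ a+b\le1}e^{i\omega aS_u}\,\widehat K\,e^{i\omega bS_u}\,\widehat K\,e^{i\omega(1-a-b)S_u}\,da\,db .
\]
The exponentials are unitary, so this matrix has nuclear norm at most $\|\widehat K\|^2$. On bounded intervals of $u$, the function $h_\omega(S_u)$ and its second derivative are bounded uniformly in $\omega$, and hence so is its first derivative. We may therefore differentiate under the integral, which gives $\|\frac{d^2}{du^2}\psi(S_u)\|_*\le2\|\widehat K\|^2/\tau$. By Taylor's formula, the first-order remainder at $u=1$ has nuclear norm at most $\|\widehat K\|^2/\tau$. Dividing by $2$ proves (c).
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:drift}}
\begin{proof}
Write $X=X_t$, $N=N_t$ and $D=\nabla f(X)-N$. For $0\le u\le\eta$, let $Y(u)=X-uD$ and $Z(u)=\Psi(Y(u))$. By the choice of $\tau$,
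\begin{equation}\label{eq:small}
s_{r+1}(Y(u))\le u\|D\|_2\le\eta(G+H)\le\tau/2 .
\end{equation}
By Lemma~\ref{lem:filter}(a), $Z(u)\in\M$. So $Z(u)-X$ has rank at most $2r$ and spectral norm at most $5\tau/2$. Hence $\nabla f(Z(u))=D+N+B$ with $\|B\|^2\le12.5\,rL^2\tau^2$. Write $q=q_{Y(u)}$. As $q$ is positive semidefinite and $q(B)\le\|B\|^2$,
\begin{equation}\label{eq:deriv}
\begin{aligned}
\frac d{du}f(Z(u))&=-\langle D+N+B,\D_{Y(u)}D\rangle\le-\tfrac12q(D)+\tfrac12q(N+B)\\
&\le-\tfrac12q(D)+q(N)+12.5\,rL^2\tau^2 .
\end{aligned}
\end{equation}

We first bound $q(N)$. Normality means $\widehat N\widehat X=0$. So a unit eigenvector $e$ of $\widehat{Y(u)}$ with eigenvalue $x$ satisfies $x\widehat Ne=-u\widehat N\widehat De$. If $|x|>\tau$, this gives $\|\widehat Ne\|\le\eta H(G+H)/\tau$. By Eq.~\eqref{eq:small}, at most $2r$ eigenvalues have modulus greater than $\tau$. Lemma~\ref{lem:filter}(b) yields
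\begin{equation}\label{eq:qN}
q(N)\le2r\eta^2H^2(G+H)^2/\tau^2 .
\end{equation}

Next we bound $q(D)$ from below by a Davis--Kahan argument \cite{dk}. Let $Q=Q_{4\tau}(X)$ and $Q'=Q_{3\tau}(Y(u))$. Take eigenpairs $(x,e)$ of $\widehat X$ with $|x|>4\tau$ and $(x',e')$ of $\widehat{Y(u)}$ with $|x'|\le3\tau$. Then $(x-x')\langle e,e'\rangle=u\langle e,\widehat De'\rangle$ and $|x-x'|>\tau$. Summing squares gives $\|Q(I-Q')\|\le(u/\tau)\|Q\widehat D\|$. By Eq.~\eqref{eq:small},
\[
\|Q\widehat D\|\le\|Q'\widehat D\|+\|Q(I-Q')\|\,\|D\|_2\le\|Q'\widehat D\|+\tfrac12\|Q\widehat D\| .
\]
Lemma~\ref{lem:filter}(b) now gives $q(D)\ge\|Q\widehat D\|^2/48$.

Let $X^\circ$ be the truncation of $X$ that keeps the singular values greater than $4\tau$. Since $Q\widehat N=0$, we have $\|Q\widehat D\|^2\ge\|P_{X^\circ}\nabla f(X)\|^2$. Also $\|X-X^\circ\|^2\le16r\tau^2$. Taking $Z=X^\circ$ in Definition~\ref{def:S},
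\[
\St(X)\le2\|P_{X^\circ}\nabla f(X)\|^2+3L^2\|X-X^\circ\|^2\le96\,q(D)+48rL^2\tau^2 .
\]
Thus $\frac12q(D)\ge\St(X)/192-rL^2\tau^2/4$. Substitute this and Eq.~\eqref{eq:qN} into Eq.~\eqref{eq:deriv}, and integrate over $[0,\eta]$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:noise}}
\begin{proof}
Let $K=Y_t-\bar Y_t$, and let $W=Y_t-X_{t+1}$ be the truncation error. The matrices $X_{t+1}$ and $W$ are complementary parts of one SVD, so
\[
\Psi(X_{t+1})=\Psi(Y_t)-\Psi(W).
\]
If $\ell<r$ in Definition~\ref{def:op}, then $\|W\|_2\le\vartheta\le\tau$ and $\Psi(W)=0$. If $\ell=r$, Weyl's inequality and Eq.~\eqref{eq:small} give
\[
s_j(W)=s_{r+j}(Y_t)\le s_{r+1}(\bar Y_t)+s_j(K)\le\tau/2+s_j(K).
\]
By Eq.~\eqref{eq:psi},
\[
\psi(s_j(W))\le\big(s_j(K)-\tau/2\big)_+\le\min\big\{s_j(K),\ s_j(K)^2/(2\tau)\big\}.
\]
In both cases $\|\Psi(W)\|\le\|K\|$ and $\|\Psi(W)\|_*\le\|K\|^2/(2\tau)$.

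Put $\bar Z=\Psi(\bar Y_t)\in\M$ and $V=\Psi(X_{t+1})-\bar Z$. By Lemma~\ref{lem:filter}(b), $\Psi$ is $1$-Lipschitz, so $\|V\|\le2\|K\|$. By Lemma~\ref{lem:filter}(c), $\|V-\D_{\bar Y_t}K\|_*\le3\|K\|^2/(2\tau)$. Smoothness and Assumption~\ref{as:grad} give
\[
f(\bar Z+V)\le f(\bar Z)+\langle\nabla f(\bar Z),\D_{\bar Y_t}K\rangle+\Big(\frac{3G}{2\tau}+2L\Big)\|K\|^2 .
\]
The claim follows from $\E_tK=0$ and $\E_t\|K\|^2\le R^2\eta^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}
For both methods, $\St(X)\le\|P_X\nabla f(X)\|^2\le2rG^2$. We also use that $F\le rG^2$ implies
\begin{equation}\label{eq:classical}
L\sigma^2\eta=F^{3/2}/(\sqrt r\,G)\le F .
\end{equation}

\emph{PSGD, the branch $\sigma^2$.} This step follows \cite{xu}; we include it to obtain constants that are uniform in $\eta$. Let $\delta_t=X_{t+1}-X_t$ and $\xi_t=g_t-\nabla f(X_t)$. As $X_{t+1}$ is a nearest point of $\M$ to $X_t-\eta g_t$, we have $\langle g_t,\delta_t\rangle\le-\|\delta_t\|^2/(2\eta)$. Using $\eta\le1/(2L)$,
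\[
f(X_{t+1})-f(X_t)\le-\frac{\|\delta_t\|^2}{4\eta}+\|\xi_t\|\|\delta_t\|\le-\frac{\|\delta_t\|^2}{8\eta}+2\eta\|\xi_t\|^2 .
\]
So $\sum_{t<T}\E\|\delta_t\|^2/\eta^2\le8\Delta/\eta+16T\sigma^2$. The matrix $\delta_t+\eta g_t$ is normal at $X_{t+1}$, whence $\|P_{X_{t+1}}\nabla f(X_{t+1})\|\le\frac3{2\eta}\|\delta_t\|+\|\xi_t\|$. It follows that $\sum_{t=1}^T\E\,\St(X_t)\le36\Delta/\eta+74T\sigma^2$. At $t=0$, both $X_0-\Pi_U\nabla f(X_0)/L$ and $X_0-\nabla f(X_0)\Pi_V/L$ lie in $\M$, so smoothness gives $\St(X_0)\le4L\Delta\le2\Delta/\eta$. Thus $\overline\St_T\le38\Delta/(\eta T)+74\sigma^2$.

\emph{PSGD, the branch $F$.} It remains to treat $F<\min\{\sigma^2,rG^2\}$. Apply Theorem~\ref{thm:weak} with $R=\sigma$, $H=0$ and
\[
\tau=\frac2L\sqrt{F/r}=2\eta G\,\frac{\sigma^2}F\ge2\eta G .
\]
Then $rL^2\tau^2=4F$ and $\eta\sigma^2G/\tau=F/2$. With Eq.~\eqref{eq:classical}, this gives $\overline\St_T\le C(\Delta/(\eta T)+F)$.

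\emph{RSGD.} We may assume $F\le rG^2$. Apply Theorem~\ref{thm:weak} with $R=\sigma$, $H=G$ and $\tau$ defined by $rL^2\tau^2=16(F+rLG^2\eta)$. Then $\tau\ge4G\sqrt{\eta/L}\ge4\eta G$. Moreover $\eta\sigma^2G/\tau\le F/4$ and $8r\eta^2G^4/\tau^2\le rLG^2\eta/2$. Eq.~\eqref{eq:classical} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Let $\Err_1=\min\{rG^2,\sigma^2,F\}$ and $\Err_2=\min\{rG^2,\Delta/(\eta T)\}$. Since $\Err\le\Err_1+\Err_2$, it suffices to construct one instance with $\St(X_t)\ge\Err_1/64$, when $\Err_1>0$, and one with $\St(X_t)\ge\Err_2/2$. All matrices are padded with zeros to size $d\times n$.

For a matrix $\Gamma\ne0$, define $\varphi_\Gamma(v)=v$ for $v\ge0$, and extend it to $v<0$ by $\varphi_\Gamma'(v)=(1+Lv/\|\Gamma\|^2)_+$. Any function $f(X)=\varphi_\Gamma(\langle\Gamma,X\rangle+\text{const})$ is $L$-smooth, satisfies $\|\nabla f\|_2\le\|\Gamma\|_2$, and is at least $-\|\Gamma\|^2/(2L)$. Its gradient is $\Gamma$ wherever the argument of $\varphi_\Gamma$ is nonnegative.

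\emph{First instance: the states.} Set
\[
a=\tfrac18\sqrt{\Err_1/r},\qquad\lambda=\max\{a/L,\ \eta G\}\le\frac G{2L},\qquad\kappa=\frac{2a}G\le\frac14 .
\]
Choose $\theta\in(0,\pi/12]$ with $\sin\theta\cos\theta=\kappa$. In $\R^2$, define
\[
w_\pm=(\cos\theta,\pm\sin\theta)^\top,\quad z_\pm=(\mp\sin\theta,\cos\theta)^\top,\quad
\Lambda=\operatorname{diag}(\sin^2\theta,\cos^2\theta),\quad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Let $X_\pm=\lambda w_\pm w_\pm^\top$ and $N_\pm=z_\pm z_\pm^\top$. Then $N_\pm$ spans the normal space at $X_\pm$, and
\[
N_\pm=\Lambda\mp\kappa J,\qquad X_+-X_-=2\lambda\kappa J,\qquad\|\Lambda w_\pm\|=\kappa .
\]
Let $\mathcal X$ be the set of $2r\times2r$ block diagonal matrices whose $r$ blocks lie in $\{X_+,X_-\}$, and take $X_0\in\mathcal X$.

\emph{The oracle.} For PSGD put $\alpha=\beta=\eta G/2$. For RSGD put $\alpha=0$ and $\beta=\lambda\tan^22\theta=4\kappa^2\lambda/(1-4\kappa^2)$. In both cases $0\le\alpha\le\beta\le\lambda/2$ and $\beta-\alpha\le4\kappa\lambda/3$. Define
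\[
K_\pm=X_\pm-X_\mp+\beta N_\mp-\alpha N_\pm=(\beta-\alpha)\Lambda\pm\kappa(2\lambda+\alpha+\beta)J,\qquad
p=\frac{\eta G/2}{2\lambda+\alpha+\beta}\le\frac14 .
\]
At a point of $\mathcal X$, the oracle returns a block diagonal matrix. For each block in state $X_\pm$, it draws an independent $\chi\sim\operatorname{Bernoulli}(p)$ and returns the block
\[
\frac G2N_\pm+\frac\chi\eta K_\pm .
\]
The $J$ terms cancel in the mean. For both signs the mean is $G_1\Lambda$, where
\[
G_1=\frac G2\Big(1+\frac{\beta-\alpha}{2\lambda+\alpha+\beta}\Big)\in[G/2,G].
\]
Let $\Gamma=G_1\operatorname{diag}(\Lambda,\dots,\Lambda)$ and $f(X)=\varphi_\Gamma(\langle\Gamma,X\rangle)$. Outside $\mathcal X$ the oracle returns the exact gradient.

\emph{The assumptions hold.} We have $\nabla f=\Gamma$ at every positive semidefinite matrix, so the oracle is unbiased. Also $\|\Gamma\|_2\le G$ and $\|\Gamma\|^2\le rG^2$. Since $f(X_0)=2r\kappa^2G_1\lambda\le rG^2/(2L)$, the initial gap is at most $rG^2/L\le\Delta$. Finally, $\|K_\pm\|^2\le(\beta-\alpha)^2+18\kappa^2\lambda^2\le20\kappa^2\lambda^2$. The total variance is therefore at most
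\[
\frac{rp\,\|K_\pm\|^2}{\eta^2}\le\frac{20ra^2\lambda}{\eta G}=20\max\Big\{\frac{ra^3}{LG\eta},\ ra^2\Big\}\le\sigma^2,
\]
because $ra^2\le\sigma^2/64$ and $ra^3\le F^{3/2}/(512\sqrt r)=LG\sigma^2\eta/512$.

\emph{The iterates stay in $\mathcal X$.} For PSGD, a block $X_\pm$ gives the proposal $X_\pm-\beta N_\pm$ if $\chi=0$, and $X_\mp-\beta N_\mp$ if $\chi=1$. For RSGD, the tangent projection acts block by block and removes $N_\pm$. It fixes $K_\pm$, since $z_\pm^\top K_\pm z_\pm=-\lambda\sin^22\theta+\beta\cos^22\theta=0$. The proposal is then $X_\pm$ if $\chi=0$, and $X_\mp-\beta N_\mp$ if $\chi=1$. In every case the full proposal has $r$ singular values equal to $\lambda$, and all others are at most $\lambda/2$. Its rank-$r$ truncation is unique and belongs to $\mathcal X$.

\emph{The measure on $\mathcal X$.} Any truncation $Z=[X]_\ell$ of $X\in\mathcal X$ equals $\lambda\Pi$, where $\Pi$ projects onto an $\ell$-dimensional subspace of the range of $X$. Every unit vector $v$ in that range has $\|\Gamma v\|=G_1\kappa\ge a$. Hence
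\[
\|P_Z\nabla f(Z)\|^2+L^2\|X-Z\|^2\ge\|\Gamma\Pi\|^2+(r-\ell)L^2\lambda^2\ge\ell a^2+(r-\ell)a^2=\Err_1/64 .
\]

\emph{Second instance.} Define $\gamma>0$ by $r\gamma^2=\Err_2/2$. Let $\Gamma=-\gamma I_r$, $X_0=(\gamma/L)I_r$ and
\[
f(X)=\varphi_\Gamma\big(\langle\Gamma,X-X_0\rangle+\eta Tr\gamma^2\big),
\]
with exact gradients. We have $\gamma\le G$, and the initial gap is at most $r\gamma^2(\eta T+1/(2L))\le\Delta$. Both methods produce $X_t=(1/L+t\eta)\gamma I_r$ for $t\le T$. At each truncation $Z=[X_t]_\ell$ the argument of $\varphi_\Gamma$ is nonnegative. So $\|P_Z\nabla f(Z)\|^2=\ell\gamma^2$, while $L^2\|X_t-Z\|^2\ge(r-\ell)\gamma^2$. Thus $\St(X_t)\ge\Err_2/2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:complexity}}\label{app:cor}
\begin{proof}
The hypothesis gives $400\varepsilon^2\le\min\{rG^2,\sigma^2\}$.

For the upper bound, take $\eta=c\,\varepsilon^3/(\sqrt r\,LG\sigma^2)$ and $T=\lceil\Delta/(c\eta\varepsilon^2)\rceil$ with an absolute constant $c\in(0,1]$. Then $\eta\le1/(2L)$ and $T\ge1/(L\eta)$. Moreover $F=c^{2/3}\varepsilon^2$, $rLG^2\eta\le c\varepsilon^2$ and $\Delta/(\eta T)\le c\varepsilon^2$. For small enough $c$, Theorem~\ref{thm:upper} gives $\overline\St_T\le\varepsilon^2$.

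For the lower bound, suppose that $(\eta,T)$ guarantees $\overline\St_T\le\varepsilon^2$. Apply Theorem~\ref{thm:lower} with the horizon $T'=\max\{T,\lceil1/(L\eta)\rceil\}$. Its bound holds at every iterate, so the value of $\Err$ at $T'$ is at most $128\varepsilon^2$. As $128\varepsilon^2<\frac12\min\{rG^2,\sigma^2\}$, this forces
\[
\frac{\Delta}{\eta T'}\le128\varepsilon^2,\qquad F\le128\varepsilon^2 .
\]
If $T'>T$, then $\eta T'\le2/L$ and $\Delta/(\eta T')\ge rG^2/2$, a contradiction. So $T'=T$. Eliminating $\eta$ gives $T\ge128^{-5/2}\sqrt r\,LG\sigma^2\Delta\,\varepsilon^{-5}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trap}}\label{app:trap}
\begin{proof}
(a) Let $d=n=6b$ and $X_0=0$, and let $E_j$ be the $j$-th diagonal matrix unit. Set $f(X)=h(\|X+I/2\|)$, where $h(v)=v^2/2$ for $v\le6b$ and $h$ continues along its tangent line beyond $6b$. Then $f$ is convex and $1$-smooth with bounded gradient. It is the average of the functions
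\[
f_j(X)=f(X)+\langle I/2-3bE_j,X\rangle,\qquad j=1,\dots,6b .
\]
Suppose $X_t=xE_i$ with $0\le x\le3b$. Then $\nabla f(X_t)=X_t+I/2$, and a batch $j_1,\dots,j_b$ gives
\[
Y_t=(1-\eta_t)X_t+\eta_t\Big(3\sum_{k=1}^bE_{j_k}-I\Big).
\]
This matrix is diagonal, its entries lie in $[-\eta_t,3b]$, and one of them is at least $2\eta_t$. Its singular values of largest size therefore come from positive entries. Breaking ties by the smallest index, we get $X_{t+1}=x'E_{i'}$ with $0<x'\le3b$. By induction every iterate after $X_0$ has this form, and its Riemannian gradient is $(x'+1/2)E_{i'}$.

(b) The claim is trivial if $\sigma=0$. Otherwise use the first instance of Appendix~\ref{app:lower} with $\lambda=\eta G$ and $ra^2=\min\{rG^2,\sigma^2\}/64$. The variance is at most $20ra^2\le\sigma^2$. The other assumptions and the invariance of $\mathcal X$ are verified as before. Taking $\ell=r$ in the estimate on $\mathcal X$ gives $\|P_{X_t}\nabla f(X_t)\|^2\ge ra^2$.
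\end{proof}

\end{document}
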